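# Separating Influence from Unknown Confounding — Blind Identifiability of the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal independent cascade (IC) model adds hidden confounders to the standard model of influence propagation. Known conditions for identifying it from observational data require an acyclic causal graph that is given in advance, hidden variables included. We remove both requirements. Only final active sets are observed, and a competing explanation may use any network and any number of hidden variables with any children. Call two nodes tied if an edge or a hidden variable joins them. Under a local condition on ties, we recover the influence probabilities in closed form for all parameter values. When influence is mutual, every clique is confounded and degrees exceed an absolute constant, we determine exactly which edges and seeding effects are generically identifiable. If such a network is 2-connected, a single untied pair makes all of them identifiable. We also handle global confounders, and give a $(1-1/e-\varepsilon)$-approximation for influence maximization from confounded data.

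## 1 Introduction

The independent cascade (IC) model [12] underlies much of the algorithmic work on social networks. Its edge probabilities are causal quantities, since they predict what happens when nodes are seeded. Observed behavior does not reveal them directly. If two friends often adopt the same products, either one may be influencing the other, or both may follow a source that we cannot see. All three mechanisms can act at once.

Feng and Chen [8] added hidden variables to the IC model and studied its identifiability for several patterns of confounding. They left open the treatment of cyclic networks, the identification of intervention effects, and influence maximization under confounding. Their results also assume that the analyst knows which hidden variables exist and which nodes each one affects. Such knowledge is rarely available.

In this paper, we ask whether influence can be identified when nothing is known about the network or the confounders. We call this *blind identifiability*. We prove four results, all allowing cycles.

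First, the data always reveal which pairs of nodes are tied. They also reveal the influence in both directions of a tie under a local condition, which asks for three mutually untied inputs at each end (Theorem 1). This covers, for example, every semi-Markovian IC model with triangle-free ties and at least three inputs per node, for all parameter values.

Second, we give a complete criterion when every tie carries mutual influence, every clique has a confounder, and the minimum degree exceeds an absolute constant. Generically, the only obstruction is a clique attached to the rest of the network through at most one node (Theorem 2). Thus no edge probability is identifiable on a large complete graph, while all of them become identifiable when one tie is removed.

Third, the first result survives the addition of several global hidden variables (Theorem 3).

Fourth, in bounded-degree networks that meet the local condition, $O(\log n)$ samples suffice to estimate all influence probabilities, and polynomially many suffice for near-optimal seeding (Theorem 4).

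Overall, influence can usually be recovered without first recovering the confounders. This is consistent with the unidentifiability theorem of [8], whose two parameter settings differ only in the parameters of the hidden variables.

## 2 Related Work

**Network Inference and Influence Maximization.** Amin et al. [2] and Hoffmann and Caramanis [10] learn networks without exact activation times, but do not model confounders. Zhang et al. [18] maximize influence from samples, assuming independent seeds and observed time steps. Our last theorem follows their learn-then-optimize scheme. Its estimator adapts the neighborhood search of Bresler et al. [5].

**Contagion and Latent Confounding.** Shalizi and Thomas [15] show that contagion and latent homophily cannot be separated without assumptions. Later work provides tests and bounds [6,16]. Wu and Bhattacharya [17] test which of the two mechanisms is present in a known network, but exclude their joint presence on the same variables. Bramoullé et al. [4] use missing links to identify peer effects in a linear model on a known network. Our assumption is the IC mechanism itself.

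**Identifiability of Noisy-OR Models.** The closest works are [8] and Hyttinen et al. [11]. The latter identifies acyclic noisy-OR models under arbitrary confounding, but needs randomized experiments. Like them, we condition on inactive nodes. Halpern and Sontag [9] learn bipartite noisy-OR networks using the classical three-variable moment method for two-component mixtures. We apply that method to a mixture with a negative weight. Equation (2) below is a form of the triangular final-size equations for epidemics [3], and our use of Kruskal's theorem follows [1].

## 3 Model and Problem Definitions

We write $uv$ for $\{u,v\}$, $T+a$ for $T\cup\{a\}$, and $\overline T$ for $V\setminus T$.

A *causal IC model* $M$ has a set $V$ of $n$ observed nodes, a finite set $U$ of hidden variables, and edges $E\subseteq(V\times V)\cup(U\times V)$ without self-loops. Directed cycles are allowed. Each $U_k$ is active with probability $r_k$. Each edge $(u,v)$ is *live* with probability $p_{uv}$, and each edge $(U_k,v)$ with probability $q_{kv}$. All these events are independent. Throughout, all parameters lie in $(0,1)$, and every observed node has a hidden parent, possibly a private one. We set $p_{uv}=0$ for non-edges.

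For $S\subseteq D\subseteq V$, let $R_D(S)$ be the set reachable from $S$ by live edges inside $D$. Let $Z$ be the set of nodes with a live edge from an active hidden variable. We observe only the *snapshot* $X=R_V(Z)$.

Seeding a set $S$ produces $X^S=R_V(Z\cup S)$. No live edge leaves $X$, so

$$X^S=X\cup R_{\overline X}(S\setminus X).\tag{1}$$

The event $X=A$ is independent of the edges inside $\overline A$. Hence the law of $X$ and the vector $\boldsymbol p$ determine the law of every $X^S$.

**Definition 1 (Ties).** A node $j\ne u$ is an *input* of $u$ if $(j,u)\in E$ or $j$ and $u$ share a hidden parent. Two distinct nodes are *tied*, written $u\sim v$, if one is an input of the other, and *untied* otherwise. Neighbors, degrees and cliques refer to the resulting *tie graph* $H$.

**Definition 2 (Blind Identifiability).** A *rival* of $M$ is any causal IC model on $V$ with the same law of $X$. Its edges and hidden variables are unrestricted. A quantity is *blindly identifiable*, or *fixed* for short, if it has the same value in $M$ and in every rival.

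Primes denote the quantities of a rival. Besides the general model, we study two special classes.

**Saturated IC Model.** The saturated model on a graph $H$ has both directed edges on every tie. For every nonempty clique, it has one hidden variable whose children are that clique. It is *generic* if its parameters are algebraically independent over $\mathbb Q$, which holds outside a set of measure zero.

**IC Model with Global Hidden Variables.** The class $\mathcal G(g,d)$ is obtained from causal IC models $M_0$ of maximum degree at most $d$ by adding at most $g$ hidden variables that point to every node.

## 4 Identifiability of the IC Model with an Unknown Graph

### 4.1 Snapshot Weights and Ties

Put $\theta_{uv}=1/(1-p_{uv})$ and $\theta(A,B)=\prod_{u\in A,v\in B}\theta_{uv}$. Define

$$\pi(A)=\frac{P(X=A)}{P(X=\emptyset)},\qquad \Phi(T)=\frac{P(Z\subseteq T)}{P(Z=\emptyset)},\qquad s_u=\frac1{\theta(u,V)},\qquad z_u=s_u\Phi(u).$$

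The weights $\pi$ are observable. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For every $T\subseteq V$,*

$$\Phi(T)=\sum_{A\subseteq T}\pi(A)\,\theta(A,\overline T).\tag{2}$$

*In particular $z_u=\pi(u)+s_u$, where $\pi(u)>0$. If $a\ne b$ share a hidden parent, then $\Phi(ab)>\Phi(a)\Phi(b)$. Otherwise, for every $T$ avoiding $a$ and $b$,*

$$\Phi(T+a+b)\,\Phi(T)=\Phi(T+a)\,\Phi(T+b).\tag{3}$$

*If no tie joins the disjoint sets $A$ and $B$, then*

$$\pi(A\cup B)=\pi(A)\pi(B).\tag{4}$$

**Lemma 2.** *If the nodes of $J\subseteq V-u$ are pairwise untied, then*

$$\pi(J+u)=z_u\prod_{j\in J}F_u(j)-s_u\prod_{j\in J}N_u(j),\tag{5}$$

*where*

$$F_u(j)=\Lambda_{uj}z_j-\theta_{ju}s_j,\qquad N_u(j)=\theta_{uj}\pi(j)+(\theta_{uj}-1)\theta_{ju}s_j,\qquad \Lambda_{uj}=\frac{\theta_{uj}\theta_{ju}\Phi(uj)}{\Phi(u)\Phi(j)}.$$

Intuitively, the first term of (5) is the outcome of seeding $u$. The second removes the cases in which $u$ would otherwise have stayed inactive. Note that

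$$F_u(j)-N_u(j)=(\Lambda_{uj}-\theta_{uj})\pi(j)+(\Lambda_{uj}-\theta_{uj}\theta_{ju})s_j\ \ge 0,\tag{6}$$

with strict inequality exactly when $j$ is an input of $u$.

**Lemma 3.** *We have $u\sim v$ if and only if $\pi(uv)>\pi(u)\pi(v)$. Hence the tie graph is fixed.*

*Proof.* By (5),

$$\pi(uv)-\pi(u)\pi(v)=\pi(u)\big(N_u(v)-\pi(v)\big)+z_u\big(F_u(v)-N_u(v)\big).$$

Both terms are nonnegative. The first is positive exactly when $p_{uv}>0$, and the second exactly when $v$ is an input of $u$. ∎

### 4.2 Identifiability from Three Untied Inputs

We say that $u$ *resolves* a neighbor $v$ if $u$ has inputs $a_1,\dots,a_l$ with $l\ge3$ such that:

- $a_1,a_2,a_3$ are pairwise untied;
- each $a_i$ is untied to $a_{i+1}$;
- $v$ equals $a_l$ or is untied to it.

**Theorem 1 (Blind Identifiability of the Causal IC Model).** *In any causal IC model, if $u$ and $v$ resolve each other, then $p_{uv}$ and $p_{vu}$ are fixed. They can be computed in closed form from the weights $\pi(A)$ with $|A|\le4$. If every two tied nodes resolve each other, then the network, its probabilities and the law of every $X^S$ are fixed.*

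The hypothesis holds for all ties when $H$ is triangle-free and every node has three inputs. If each tie is mutual or confounded, it also holds for almost all graphs $H$. The proof rests on three rules.

**Lemma 4.**

*(a) If $i,j,l$ are pairwise untied inputs of $u$, then $s_u$, $N_u(i)$, $N_u(j)$ and $N_u(l)$ are fixed.*

*(b) Let $i$ be an input of $u$ with $N_u(i)$ fixed, and let $j$ be untied to $i$. If $s_u$ is fixed, so is $N_u(j)$. The converse holds if $j$ is an input of $u$.*

*(c) If $s_u,s_v,N_u(v),N_v(u)$ are fixed, so are $p_{uv}$ and $p_{vu}$.*

*Proof.* Let $m_j=\pi(uj)/\pi(u)$, and form the observable central moments

$$\mu_J=\sum_{I\subseteq J}\frac{\pi(I+u)}{\pi(u)}\prod_{j\in J\setminus I}(-m_j).$$

Put $t=s_u/z_u\in(0,1)$ and $h_j=m_j-N_u(j)$. Since $s_u=\pi(u)t/(1-t)$, fixing $t$ is the same as fixing $s_u$.

By (5), $h_j=(F_u(j)-N_u(j))/(1-t)$ and $F_u(j)-m_j=-th_j$. So $h_j\ge0$, strictly for inputs. After division by $\pi(u)$, the two terms of (5) have weights $1/(1-t)$ and $-t/(1-t)$. For pairwise untied nodes this gives

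$$\mu_{ij}=-t\,h_ih_j,\qquad \mu_{ijl}=t(1+t)\,h_ih_jh_l.\tag{7}$$

By Lemma 3, (7) also holds in every rival. Its first equation proves (b). For (a), use

$$\frac{(1+t)^2}{t}=-\frac{\mu_{ijl}^2}{\mu_{ij}\mu_{il}\mu_{jl}},\qquad h_i^2=-\frac{\mu_{ij}\mu_{il}}{t\,\mu_{jl}},$$

and note that $(1+t)^2/t$ is strictly decreasing on $(0,1)$.

For (c), the numbers $\Phi(u)$ and $\Phi(v)$ are fixed. With $\xi=\theta_{uv}-1\ge0$ and $\zeta=\theta_{vu}-1\ge0$,

$$\xi\,(\Phi(v)+\zeta)=\frac{N_u(v)-\pi(v)}{s_v},\qquad \zeta\,(\Phi(u)+\xi)=\frac{N_v(u)-\pi(u)}{s_u}.\tag{8}$$

Subtracting shows that $\xi\Phi(v)-\zeta\Phi(u)$ is fixed. Thus $\xi'-\xi$ and $\zeta'-\zeta$ have the same sign, and the first equation forces both to vanish. Eliminating $\zeta$ gives a quadratic equation for $\xi$. ∎

*Proof of Theorem 1.* Rule (a) fixes $s_u$ and $N_u(a_3)$. Rule (b), applied along the sequence, fixes $N_u(v)$. The same argument applies at $v$, and rule (c) finishes. The last claim follows from Lemma 3 and (1). ∎

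By (7), the hypothesis can itself be checked from the data: two untied nodes $i,j$ are both inputs of $u$ exactly when $\mu_{ij}\ne0$.

## 5 Identifiability of the Saturated IC Model

Theorem 1 says nothing about a node whose neighbors are almost all tied to one another. We now show that at large degrees only one obstruction remains. A clique $K$ is *pendant at* $c\in K$ if no node of $K-c$ has a neighbor outside $K$.

**Theorem 2 (Complete Criterion for the Saturated IC Model).** *Let $H$ have minimum degree at least $2\cdot10^5$, and let $M$ be a generic saturated model on $H$.*

1. *For $u\sim v$, the probability $p_{uv}$ is fixed if and only if $u$ lies in no clique pendant at $v$.*
2. *The law of $X^S$ is fixed if and only if $c\in S$ whenever $S$ meets a clique pendant at $c$.*

*Both "only if" statements hold without the degree assumption.*

*Proof (Outline).* Inside a pendant clique, a small change of an edge into $c$ can be absorbed by the confounders. For the converse, Ramsey's theorem places many pairwise untied nodes or a large clique next to every tie. Untied nodes are handled by Lemma 4 and a six-term version of (5).

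A clique on $m$ nodes needs a different idea. It carries $2^m-1$ algebraically independent weights, while a rival has only $O(m^2)$ relevant influence parameters. Most of the rival's equations must therefore hold as polynomial identities, and we can compare coefficients. The full proof is in Appendix B. ∎

The constant comes from a Ramsey bound and has not been optimized. In a 2-connected graph, a pendant clique with at least two nodes is the whole graph. This gives a dichotomy.

**Corollary 1.** *Suppose also that $H$ is 2-connected. If $H$ is complete, no $p_{uv}$ is fixed. If even one pair of nodes is untied, every $p_{uv}$ and every seeding effect is fixed.*

## 6 Identifiability of Models with Global Hidden Variables

A global hidden variable ties all pairs, so here we compare models within $\mathcal G(g,d)$. Let $\pi_0$ denote the weights of $M_0$.

**Theorem 3 (Identifiability with Global Hidden Variables).** *Let $n\ge(2d+1)(2^{g+2}+4)$. If $M,M'\in\mathcal G(g,d)$ have the same snapshot law, then $\pi_0(A)=\pi_0'(A)$ for all $|A|\le4$. Consequently $p_{uv}=p'_{uv}$ whenever $u$ and $v$ are untied in $M_0$ or resolve each other in $M_0$.*

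*Proof.* The union of the tie graphs of $M_0$ and $M_0'$ has maximum degree at most $2d$. In it, greedily choose a set $I$ of $2^{g+2}$ pairwise untied nodes outside $A$ that have no tie to $A$.

Given the state $y$ of the global variables, the active ones act as private sources. The conditional model has the ties of $M_0$, and its weights satisfy $\pi_y(j)>\pi_0(j)$ for $y\ne0$. By (4), for $B\in\{\emptyset,A\}$ and $J\subseteq I$,

$$P(X=B\cup J)=\sum_yP(y,X=B)\prod_{j\in J}\pi_y(j).$$

The same holds for $M'$. By symmetry, assume that $\pi_0(j)\le\pi_0'(j)$ for at least $2^{g+1}$ nodes of $I$. Assign a different such node $j$ to each nonzero state of each model, and let $\beta_j>\pi_0(j)$ be that state's weight at $j$. If $I_0$ is the set of assigned nodes, then

$$\sum_{J\subseteq I_0}P(X=B\cup J)\prod_{j\in I_0\setminus J}(-\beta_j)=P(0,X=B)\prod_{j\in I_0}(\pi_0(j)-\beta_j)\ne0.$$

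The left side also equals the corresponding expression for $M'$. Dividing the case $B=A$ by the case $B=\emptyset$ gives $\pi_0(A)=\pi_0'(A)$. Lemma 3 and Theorem 1 use only these weights. ∎

## 7 Influence Maximization from Confounded Snapshots

The causal effect of a seed set is $\sigma(S)=\mathbb E|X^S|-\mathbb E|X|$. Call a model $(d,\eta)$*-regular* if:

- each node has at most $d$ neighbors and at most $d$ hidden parents;
- all parameters lie in $[\eta,1-\eta]$;
- every two tied nodes resolve each other.

**Theorem 4 (Influence Maximization under Unknown Confounding).** *Fix $d$ and $\eta$. Given independent snapshots of an unknown $(d,\eta)$-regular model, polynomial-time algorithms achieve the following with probability at least $1-\delta$.*

1. *From $O(\varepsilon^{-2}\log(n/\delta))$ snapshots, estimate every $p_{uv}$ within $\varepsilon$.*
2. *From $O(n^4\varepsilon^{-2}\log(n/\delta))$ snapshots and a budget $k\ge1$, find $S$ with $|S|\le k$ and $\sigma(S)\ge(1-1/e-\varepsilon)\max_{|T|\le k}\sigma(T)$.*

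*Proof (Outline).* By (4), each required weight is a ratio of probabilities of local events. The formulas of Lemma 4 are stable under small errors. By (1), the snapshots themselves can replace the confounders when we simulate an intervention. The full proof is in Appendix C. ∎

## 8 Conclusion

We have shown that influence in the IC model can be identified from final snapshots, in cyclic networks and with no knowledge of the causal graph. For saturated models of large minimum degree, we found the exact limits of identifiability for both edges and seeding effects. At small degrees we have only a sufficient condition, and a complete criterion remains open. Our proofs also rely on the absence of edges of probability one and of edges into hidden variables. Allowing the latter would cover unobserved individuals who relay influence.

# Appendix

## A Proof for the Snapshot Weights (Lemmas 1 and 2)

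*Proof of Lemma 1.* The events $\{Z\subseteq T,\ R_T(Z)=A\}$, for $A\subseteq T$, partition $\{Z\subseteq T\}$. We have $X=A$ exactly when this event occurs and no edge from $A$ to $\overline T$ is live. The latter event is independent of the former and has probability $1/\theta(A,\overline T)$. This proves (2).

Let $y_{kv}=1/(1-q_{kv})$ if $v$ is a child of $U_k$, and $y_{kv}=1$ otherwise. Let $\omega_k=P(U_k\text{ is active}\mid Z=\emptyset)\in(0,1)$. By independence,

$$\Phi(T)=\prod_k\Big(1-\omega_k+\omega_k\prod_{v\in T}y_{kv}\Big).\tag{9}$$

This gives (3). It also gives $\Phi(u)>1$, so $\pi(u)>0$. The $k$-th factor at $ab$ exceeds the product of the $k$-th factors at $a$ and $b$ by $\omega_k(1-\omega_k)(y_{ka}-1)(y_{kb}-1)$, which gives the strict inequality.

If no tie joins $A$ and $B$, then $\Phi(A\cup B)=\Phi(A)\Phi(B)$. Expanding both sides by (2) and inducting on $|A\cup B|$ proves (4). ∎

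We prove Lemma 2 in a more general form. A *layering* of $Y$ is an ordered partition $\tau=(Y_0,\dots,Y_l)$ in which only $Y_0$ may be empty. Write $Y_{\le i}=Y_0\cup\dots\cup Y_i$, and define $Y_{\ge i}$ and $Y_{>i}$ similarly. For $j\notin Y$, put

$$w_\tau=(-1)^l\,\Phi(Y_0)\prod_{u\in Y}s_u\prod_{i\ge i'}\theta(Y_i,Y_{i'}),$$

$$\frac{f_\tau(j)}{s_j}=\frac{\Phi(Y_0+j)}{\Phi(Y_0)}\theta(j,Y_0)\theta(Y,j)+\sum_{i=1}^l\theta(j,Y_{\le i})\theta(Y_{\ge i},j)-\sum_{i=0}^l\theta(j,Y_{\le i})\theta(Y_{>i},j).$$

**Lemma 5.** *If the nodes of $J\subseteq\overline Y$ are pairwise untied, then*

$$\pi(Y\cup J)=\sum_\tau w_\tau\prod_{j\in J}f_\tau(j),\tag{10}$$

*where $\tau$ ranges over the layerings of $Y$.*

*Proof.* With $I(A)=\pi(A)\theta(A,\overline A)$, equation (2) reads

$$I(Y)=\Phi(Y)-\sum_{A\subsetneq Y}I(A)/\theta(A,Y\setminus A).$$

Iterating this recursion gives $\pi(Y)=\sum_\tau w_\tau$.

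Apply this formula to $Y\cup J$, and group its layerings by the layering $\tau$ that they induce on $Y$. Each $j\in J$ either joins some $Y_i$ or lies in a new layer in the gap after $Y_i$. There are no edges inside $J$, and by (3) the nodes that join $Y_0$ contribute separate factors to $\Phi$.

If $t$ nodes lie in one gap, their ordered partitions contribute signs that sum to $(-1)^t$. The sum therefore factors over $J$, and the three kinds of position give the three terms of $f_\tau(j)$. ∎

Lemma 2 is the case $Y=\{u\}$, whose layerings are $(u)$ and $(\emptyset,u)$.

## B Proof for the Saturated Model (Theorem 2)

Throughout, $M$ is generic and saturated, so every neighbor of a node is an input of it.

### B.1 Pendant Cliques

Define $\phi_Q$ for nonempty $Q$ by $\Phi(T)=\prod_{\emptyset\ne Q\subseteq T}\phi_Q$. By (9) and Möbius inversion, $U_k$ affects $\phi_Q$ only if all nodes of $Q$ are its children. In particular, $\phi_Q=1$ unless $Q$ is a clique.

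**Lemma 6.** *The numbers $\phi_Q$, for cliques $Q$, are algebraically independent over $\mathbb Q(\boldsymbol p)$. Every sufficiently small change of them can be realized by changing $\boldsymbol r$.*

*Proof.* For fixed $\boldsymbol q$, the map $r_k\mapsto\omega_k$ is a fractional linear bijection of $(0,1)$. Index the hidden variables by their cliques. The Jacobian of $(\log\phi_Q)$ with respect to $(\omega_Q)$ is then triangular.

Its diagonal entry at $Q$ is a rational function of the parameters, and equals $\prod_{v\in Q}(y_{Qv}-1)$ when $\omega_Q=0$. It is therefore nonzero at a generic point. The two claims follow from the Jacobian criterion and the inverse function theorem. ∎

**Lemma 7.** *If $K$ is pendant at $c$ and $u\in K-c$, then some rival changes $p_{uc}$ and no other entry of $\boldsymbol p$.*

*Proof.* Change $p_{uc}$ slightly, keep $\pi$, and define $\Phi'$ by (2). If $c\in T$, then $\Phi'(T)=\Phi(T)$. If $c\notin T$, no tie joins $T\cap K$ to $T\setminus K$, so (4) gives $\Phi'(T)=\Phi'(T\cap K)\Phi(T\setminus K)$.

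Thus $\Phi'(T)/\Phi(T)$ depends only on $T\cap K$, and only the $\phi_Q$ with $Q\subseteq K$ change. Lemma 6 realizes $\Phi'$ by a model. Since the system (2) is triangular, this model has weights $\pi$. ∎

### B.2 Paths and Common Neighbors

**Lemma 8.** *Let $a,c,b,e$ be an induced path of $H$, with $N_c(a)$ and $N_b(e)$ fixed. Then $\Lambda_{cb}$ and the positive number $(\Lambda_{cb}-\theta_{cb})s_c$ are fixed.*

*Proof.* Apply (10) with $Y=cb$. Since $a$ is untied to $b$, the factor $f_\tau(a)$ equals $F_c(a)$ if $c\in Y_0$ and $N_c(a)$ otherwise. The analogous statement holds for $e$.

Write $N_a=N_c(a)$ and $g_a=F_c(a)-N_a>0$, and define $N_e$ and $g_e$ likewise at $b$. Then

$$\begin{aligned}
\pi(ac)-N_a\pi(c)&=z_cg_a,\\
\pi(be)-N_e\pi(b)&=z_bg_e,\\
\pi(cbe)-N_e\pi(cb)&=z_bg_e\,(\Lambda_{cb}z_c-\theta_{cb}s_c),\\
\pi(acbe)-N_a\pi(cbe)-N_e\pi(acb)+N_aN_e\pi(cb)&=z_cg_a\,z_bg_e\,\Lambda_{cb}.
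\end{aligned}$$

The left sides are fixed. Divide, and use $z_c=\pi(c)+s_c$. ∎

We use Kruskal's theorem [13] in the following form. The Kruskal rank of a family of vectors is the largest $\kappa$ such that every $\kappa$ of them are linearly independent. If the three families in $\sum_{i=1}^r a_i\otimes b_i\otimes c_i$ have Kruskal ranks summing to at least $2r+2$, then every expression of this tensor as a sum of $r$ rank-one tensors has the same terms, up to order.

**Lemma 9.** *If $u\sim v$ have eleven pairwise untied common neighbors, then $p_{uv}$ and $p_{vu}$ are fixed.*

*Proof.* By Lemma 4(a), the numbers $s_u,s_v,\Phi(u),\Phi(v)$ are fixed. Apply (10) with $Y=uv$, which has six layerings.

For each common neighbor $j$, the six numbers $f_\tau(j)$ are distinct. For layerings with different $Y_0$, this follows from Lemma 6. For those with $Y_0=\emptyset$, it follows from genericity and the identity

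$$f_{(\emptyset,uv)}(j)-f_{(\emptyset,u,v)}(j)=s_j\theta_{ju}\theta_{vj}(\theta_{uj}-1)(\theta_{jv}-1),$$

together with the same identity with $u$ and $v$ exchanged.

Split the eleven neighbors into groups of sizes $5,5,1$, and view (10) as a three-way tensor. In a group of five, the six vectors $\bigotimes_j(1,f_\tau(j))$ are linearly independent. Indeed, we can annihilate any five of them, using one node for each, without annihilating the sixth. The Kruskal ranks are thus $6,6,2$, and the multiset of weights $w_\tau$ is fixed.

After division by $s_us_v$, these weights are

$$\Phi(uv)\theta_{uv}\theta_{vu},\quad\theta_{uv},\quad\theta_{vu},\qquad-\Phi(u)\theta_{vu},\quad-\Phi(v)\theta_{uv},\quad-\theta_{uv}\theta_{vu}.$$

The product of the negative weights fixes $\theta_{uv}\theta_{vu}$. Hence the unordered pair $\{\Phi(u)\theta_{vu},\Phi(v)\theta_{uv}\}$ is fixed. A rival that swapped this pair would have the positive weight $\theta'_{vu}=\Phi(v)\theta_{uv}/\Phi(u)$. By genericity, this is none of the three positive weights of $M$. ∎

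### B.3 Large Cliques

Fix a rival. Put $\rho_{uv}=\theta'_{uv}/\theta_{uv}$, and define $\rho(A,B)$ as a product in the same way as $\theta(A,B)$. Then $\rho_{uv}=1$ for untied pairs, and $\rho(u,V)=s_u/s'_u$.

**Lemma 10.** *Let $K$ be a clique with at least 13 nodes. Let $b\notin K$ be tied to $c\in K$ but not to all of $K$. Then, for every $u\in K-c$:*

*(a) $\rho_{uj}=1$ for all $j\in K-c$, and $\rho(u,V)=\rho_{uc}$.*

*(b) If $u$ is untied to $b$, then $\rho_{cu}=1$ and $N_c'(u)=N_c(u)$.*

*(c) If $u\sim b$, then $\rho_{cb}=1$.*

*Proof.* We may assume $|K|=13$, by passing to a subclique that contains $c,u,j$ and a node untied to $b$. Let $C$ be the set of neighbors of $b$ in $K$. For $T\subseteq K$, put $\psi(T)=\Phi(T+b)/\Phi(T)$, which depends only on $T\cap C$.

Let $\mathbb F_0$ be the field generated by $\boldsymbol p$ and the values of $\psi$. By Lemma 6 and (2), the weights $\pi(A)$ with $\emptyset\ne A\subseteq K$ are algebraically independent over $\mathbb F_0$. Let $\mathbb F$ be obtained by adjoining the rival's numbers $\theta'_{ij}$ and $s'_i$ for distinct $i,j\in K+b$. There are $14^2=196$ of these.

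**Step 1: linear forms.** Using (2), solve the relations $\Phi(T+b)=\psi(T)\Phi(T)$ recursively. This expresses each $\pi(T+b)$ as a linear form in the $\pi(A)$ with $A\subseteq T$. Substitute these forms into the rival's version of (2). Then $\Phi'(T)$ and $\Phi'(T+b)$ become linear forms $L_T$ and $L_{T+b}$ over $\mathbb F$ in the same variables.

For disjoint $J,T\subseteq K$, let $\Gamma(J,T)$ be the coefficient of $\pi(J)$ in $L_{(J\cup T)+b}$, divided by its coefficient in $L_{J\cup T}$. Define numbers $\nu_J(S)$ by

$$\sum_{S\subseteq T}\nu_J(S)=\psi(J\cup T)\theta(J,b)-1\qquad(T\subseteq K\setminus J).$$

They vanish unless $S\subseteq C$. We claim that

$$\theta'(J,b)\,\Gamma(J,T)=1+\sum_{S\subseteq T}\nu_J(S)\ \mathbb E\,\rho\big(R_{T+b}(S+b),\ \overline{(J\cup T)+b}\big),\tag{11}$$

where the expectation is over the live edges of $M$.

To see this, define formal weights by $\tilde\pi(J)=1$ and

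$$\tilde\pi((J\cup B)+b)=\sum_{S\subseteq B}\nu_J(S)\,P\big(R_{\overline J}(S+b)=B+b\big)\qquad(B\subseteq K\setminus J),$$

with all other values zero. For $S\subseteq B\subseteq T$, we have

$$P\big(R_{\overline J}(S+b)=B+b\big)\ \theta\big(B+b,\overline{(J\cup T)+b}\big)=P\big(R_{T+b}(S+b)=B+b\big).$$

Insert $\tilde\pi$ into the right side of (2). By the definition of $\nu_J$, the value at $(J\cup T)+b$ is $\psi(J\cup T)$ times the value at $J\cup T$. The value at any set not containing $J$ is zero. So $\tilde\pi$ is the solution of our relations that restricts to the unit vector at $J$. Inserting it into the rival's version of (2) gives (11).

**Step 2: comparing coefficients.** Fix $Y\subseteq K$ with $Y\not\subseteq C$. For $J\subseteq K\setminus Y$, call $\{\pi(J\cup A):A\subseteq Y\}$ the *block* of $J$. Order the blocks by $|J|$, breaking ties arbitrarily. Call $J$ *good* if it is nonempty and its block is algebraically independent over the field generated by $\mathbb F$ and the earlier blocks.

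Passing from $\mathbb F_0$ to $\mathbb F$ lowers the transcendence degree of the weights by at most 196. By additivity of transcendence degree, all but at most 197 sets $J$ are good.

Let $J$ be good, $a\in Y\setminus C$ and $D\subseteq Y-a$. The rival satisfies (3) for $a,b$ and the set $J\cup D$. This equation must hold identically in the block of $J$. Its quadratic part is

$$\ell_{D+a+b}\,\ell_D=\ell_{D+a}\,\ell_{D+b},$$

where $\ell_B$ is the part of $L_{J\cup B}$ that involves the block.

The forms $\ell_D$ and $\ell_{D+a}$ are nonzero. They are not proportional, because only the second involves $\pi((J\cup D)+a)$. By unique factorization, $\ell_{D+b}=\kappa\ell_D$ and $\ell_{D+a+b}=\kappa\ell_{D+a}$ for one scalar $\kappa$. Comparing coefficients yields:

> (∗) For good $J$ and disjoint $A,T\subseteq Y$, the value $\Gamma(J\cup A,T)$ depends only on $J$ and $(A\cup T)\cap C$.

For a given $J$, write $\alpha_i=\rho\big(i,\overline{(J\cup Y)+b}\big)$. We will also use:

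> (†) If $\alpha_i=1$ for more than half of the sets $J$, then $\rho_{ij}=1$ for all $j\in K\setminus Y$, and $\rho(i,V)=\rho(i,Y+b)$.

Indeed, for each $j$ the equality holds at both members of some pair $J,J+j$, and we divide.

Finally, for $i\in C\cap Y$, put $W_i=\nu_J(i)+\nu_J(\emptyset)p_{bi}$. It is nonzero by genericity.

**Step 3: $u$ is untied to $b$.** Take $Y=cu$ and a good $J$. By (11), each of $\Gamma(J+u,c)$, $\Gamma(J,c)$ and $\Gamma(J,cu)$ has the form

$$\frac{1+\alpha_b\nu_J(\emptyset)(1-p_{bc})+\alpha_b\alpha_cW_c\,x}{\theta'(J,b)}.$$

The three values of $x$ are $1$, $\rho_{cu}$ and $1-p_{cu}+p_{cu}\alpha_u$. By (∗) they are equal, so $\rho_{cu}=\alpha_u=1$. Now (†) gives (a). In particular $\theta'_{uc}s'_u=\theta_{uc}s_u$, and the formula for $N_c(u)$ gives (b).

**Step 4: $u$ is tied to $b$.** Let $a\in K\setminus C$. Step 3 applies to $a$ with either $c$ or $u$ in the role of $c$. It gives $\rho_{ca}=\rho_{ua}=1$, $\rho_{aj}=1$ for all $j\in K$, and $\rho(a,V)=1$. Thus $a$ contributes no factor to the expectations in (11) used below.

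Let $Y$ consist of $c$, $u$ and two nodes of $K\setminus C$, or one such node if there is only one. Take a good $J$ and $a\in Y\setminus C$. Adding $a$ to $T=cu$ changes the integrand of (11) only when $a$ relays activation from $c$ to $u$ or from $u$ to $c$. Hence $\Gamma(J,acu)=\Gamma(J,cu)$ becomes

$$\frac{W_c\,p_{ca}p_{au}}{\theta_{bu}\theta_{cu}}\,\alpha_c(\alpha_u-1)+\frac{W_u\,p_{ua}p_{ac}}{\theta_{bc}\theta_{uc}}\,\alpha_u(\alpha_c-1)=0.\tag{12}$$

Suppose there are two choices of $a$. They have different ratios $p_{ca}p_{au}/(p_{ua}p_{ac})$, so $\alpha_c=\alpha_u=1$. This holds for all but at most 197 of the 512 sets $J$.

Suppose there is only one, so that $K\setminus Y\subseteq C$. If $(\alpha_c,\alpha_u)\ne(1,1)$, then (12) places $W_c/W_u$ in the field generated over $\mathbb Q(\boldsymbol p)$ by the rival's 196 numbers. The ratios $W_c/W_u$ for different $J$ are algebraically independent over $\mathbb Q(\boldsymbol p)$, since each is a nonconstant affine function of its own variable $\psi(J+c)$. Thus $\alpha_c=\alpha_u=1$ for all but at most $197+196$ of the 1024 sets $J$.

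In both cases, (†) and Step 3 give $\rho_{uj}=1$ for $j\in K-c$, and $\rho(u,V)=\rho_{uc}\rho_{ub}$.

Now fix a good $J$ with $\alpha_c=\alpha_u=1$. By (∗), $\Gamma(J\cup A,cu\setminus A)$ has the same value $\kappa$ for all four sets $A\subseteq cu$. By (11),

$$\kappa\,\theta'(J\cup A,b)=1-\alpha_b+\alpha_b\,\psi(J\cup cu)\,\theta(J\cup A,b).$$

View both sides as $2\times2$ matrices, indexed by whether $c\in A$ and whether $u\in A$. The left side has determinant zero. The right side has determinant

$$(1-\alpha_b)\,\alpha_b\,\psi(J\cup cu)\,\theta(J,b)\,(\theta_{cb}-1)(\theta_{ub}-1).$$

Hence $\alpha_b=1$, and comparing entries gives $\rho_{cb}=\rho_{ub}=1$. This proves (a) and (c). ∎

### B.4 Completing the Proof

Among any $\binom{x+y-2}{x-1}$ nodes, there are $x$ pairwise untied nodes or $y$ pairwise tied nodes [7]. This number is 78 for $(x,y)=(3,12)$ and 184756 for $(11,11)$.

Call a maximal clique *large* if it has at least 13 nodes. A *port* is a node of the clique that has a neighbor outside it. By maximality, Lemma 10 applies to any port together with any of its outside neighbors.

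**Claim A.** *Let $u\sim v$, and let $u$ have at least 78 neighbors untied to $v$. Then $N_u(a)$ is fixed for one such neighbor $a$. Moreover, $s_u$ is fixed or $u$ is a port of a large clique.*

If three of these neighbors are pairwise untied, use Lemma 4(a). Otherwise twelve of them form a clique with $u$, and Lemma 10(b) applies with $v$ as the outside node. No clique extending this one contains $v$, so $u$ is a port.

**Claim B.** *If $c$ is a port of a large clique $K$, then $s_c$ is fixed.*

If $K$ has two further ports $v$ and $w$, then Lemma 10(a) at $v$ and at $w$ gives $\rho(c,V)=\rho_{cv}=1$. So assume that $K$ has at most two ports. Choose a non-port $a\in K$. By Lemma 10(b), $N_c(a)$ is fixed. Let $B$ be the set of neighbors of $c$ outside $K$. These are exactly its neighbors untied to $a$.

If $|B|\ge78$, Claim A fixes $N_c(b)$ for some $b\in B$, and Lemma 4(b) fixes $s_c$.

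Otherwise each $b\in B$ has fewer than 80 neighbors in $K\cup B$. Claim A, applied to $b\sim c$, gives a neighbor $e\notin K\cup B$ of $b$ with $N_b(e)$ fixed. The path $a,c,b,e$ is induced. By Lemma 8, $\rho_{cb}-1$ has the same sign as $s'_c-s_c$, for every $b\in B$. There are now two cases.

- If $c$ is the only port, then $\rho(c,K)=1$ by Lemma 10(b). So $s_c/s'_c=\rho(c,B)$, which forces that sign to be zero.
- If there is a second port $v$, choose $b\in B$. If $b\sim v$, then $\rho_{cb}=1$ by Lemma 10(c), and the sign is zero. If not, Lemma 10(a) at $v$ and 10(b) at $c$ give $\rho(c,V)=\rho_{cv}=1$.

This proves Claim B.

*Proof of part 1.* Necessity is Lemma 7. For sufficiency, let $u\sim v$, where $u$ lies in no clique pendant at $v$.

Suppose first that $u$ and $v$ lie in a large clique. This clique has a port other than $v$. If it has a port outside $uv$, Lemma 10(a) gives $\rho_{uv}=1$. Otherwise $u$ is a port. If $v$ is not a port, Lemma 10(b) gives $\rho_{uv}=1$. If $v$ is a port, Lemma 10(a) and Claim B give $\rho_{uv}=\rho(u,V)=1$.

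Suppose next that they lie in no large clique. If they have at least 184756 common neighbors, then eleven of these are pairwise untied, and Lemma 9 applies. Otherwise each of $u,v$ has at least 78 neighbors untied to the other. Claims A and B fix $s_u$, and fix $N_u(a)$ for a neighbor $a$ untied to $v$. Lemma 4(b) then fixes $N_u(v)$. The same holds at $v$, and Lemma 4(c) finishes.

*Proof of part 2.* Suppose that $u\in S$ lies in a clique pendant at some $c\notin S$. With the law of $X$ held constant, (1) shows that $P(c\in X^S)$ is strictly increasing in $p_{uc}$. The rival from Lemma 7 therefore changes it.

Conversely, assume the stated condition. Consider a shortest live path inside $\overline X$ from $S\setminus X$ to a given node. Suppose it uses an edge $(u,c)$, where $u$ lies in a clique $K$ pendant at $c$. The path must start in $K-c$, since this set can be entered only from $c$. Then $c\in S\setminus X$, and the path could be shortened. So such edges can be deleted in (1), and all remaining edge probabilities are fixed by part 1. ∎

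## C Proof for Influence Maximization (Theorem 4)

All constants depend only on $d$ and $\eta$. We may assume that $\varepsilon$ is smaller than a suitable constant.

**Estimating the weights.** For $|A|\le4$ and $W\subseteq\overline A$, put

$$\pi_W(A)=\frac{P(A\subseteq X,\ W\cap X=\emptyset)}{P((A\cup W)\cap X=\emptyset)}.$$

By (4), this equals $\pi(A)$ whenever $W$ contains the set $\partial A$ of outside neighbors of $A$. Consequently,

$$\pi(A)=\max_{|W|\le4d}\ \min_{|W'|\le4d}\ \pi_{W\cup W'}(A),$$

where $W,W'\subseteq\overline A$. Taking $W=\partial A$ proves one inequality, and taking $W'=\partial A$ proves the other.

Each denominator is at least $\eta^{2d(8d+4)}$, since it suffices that no edge into $A\cup W\cup W'$ be live. There are $n^{O(d)}$ events involved. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}\log(n/\delta))$ snapshots estimate all these weights within $\varepsilon$.

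**Estimating the probabilities.** A hidden variable has at most $d+1$ children, so each $\omega_k$ is bounded away from 0 and 1. By (9), the numbers $\pi(u)$, $s_u$ and $\Lambda_{uj}$ lie between positive constants, and $t=1/\Phi(u)$ is bounded away from 0 and 1.

By (6) and (9), each $h_j$ is bounded, and is either zero or at least a positive constant. The same holds for each difference $\pi(uv)-\pi(u)\pi(v)$. Thresholding therefore recovers $H$ and the nonzero moments $\mu_{ij}$. For every tie, it thus finds resolving sequences of length at most $d+2$.

Now apply the formulas of Lemma 4 a bounded number of times. All divisors, and the arguments of the square roots giving $h_i$, are bounded away from zero. So is the derivative of $(1+t)^2/t$. The Jacobian of (8) has bounded entries and determinant at least 1. The resulting error in $p_{uv}$ is $O(\varepsilon)$. Rescaling $\varepsilon$ proves part 1.

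**Choosing the seeds.** By (1), $\sigma(S)=\mathbb E|R_{\overline X}(S\setminus X)|$, where the live edges may be drawn independently of $X$. The optimum is at least $\eta^{2d}$, since any given node is inactive with at least that probability.

Put $\gamma=\varepsilon\eta^{2d}/4$. Estimate $\boldsymbol p$ within $\gamma/(dn^2)$, keeping the estimates in $[0,1]$ and setting them to zero on untied pairs. Coupling the at most $dn$ edges shows that using these estimates changes every $\sigma(S)$ by at most $\gamma$.

Next take $O(n^2\gamma^{-2}(n+\log(1/\delta)))$ fresh snapshots, and pair each with live edges simulated from the estimates. By Hoeffding's inequality and a union bound over all $S$, the empirical average of $|R_{\overline X}(S\setminus X)|$ is within $2\gamma$ of $\sigma(S)$ for every $S$.

This average is a coverage function, so the greedy algorithm attains a $1-1/e$ fraction of its maximum over sets of size at most $k$ [14]. The additional loss for $\sigma$ is at most $4\gamma$, which is at most $\varepsilon$ times the optimum. ∎
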